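# A Short Proof of the Principal Subspace Bound Under Information Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf A$ be the adjacency matrix of a random graph with a low rank probability matrix $\mathbf L_0$. Zhou, Li and Zhou (2021) bounded the error in estimating the principal subspace of $\mathbf L_0$, by nuclear norm penalization, from Gaussian signals filtered by an unknown polynomial of $\mathbf A$. We give a one-page proof of their bound. It uses no effective-rank concentration inequality, no subdifferential of the nuclear norm and no Davis–Kahan theorem. It keeps the rate and the general constraint set, and drops the hypotheses of signal strength and convexity. For the leading singular vectors of the data, the same lemmas give a sharper rate. The confidence level in the original statement needs a correction for very dense graphs, as two examples show.

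## 1 Introduction

The model is

$$\mathbf A=\mathbf L_0+\mathbf S_0\in\mathbb R^{d\times d},\qquad \mathbf y_j=f(\mathbf A)\mathbf x_j,\quad j=1,\dots,n. \tag{1.1}$$

Here $\mathbf L_0$ is positive semidefinite (PSD) of rank $r$, the polynomial $f$ is unknown, and the $\mathbf x_j$ are independent $\mathcal N(0,\mathbf I_d)$ vectors. The task is to recover the column space of $\mathbf L_0$ from the $\mathbf y_j$. It arises in blind community detection, where one sees signals on a network but not its edges (Wai et al., 2019; Schaub et al., 2019).

Zhou, Li and Zhou (2021), cited below as ZLZ, take the leading eigenvectors of a penalized fit to the sample covariance. Their main result is their Theorem 4.1, which their Theorem 4.2 restates for projectors with tail parameters. They derive it from the Davis–Kahan theorem (Yu et al., 2015) and their Lemma 1, a bound on the penalized fit. They identify the operator norm of the remainder in an expansion of $f^2(\mathbf A)$ as the main difficulty. We know of no later proof. Our comparison is with the outline in their article, as we have not seen its supplement.

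The standard route to a bound like their Lemma 1 has two parts. An oracle inequality, proved with the subdifferential or the decomposability of the nuclear norm, asks the penalty to dominate the whole error in operator norm (Koltchinskii et al., 2011; Negahban and Wainwright, 2011; Lounici, 2014). The effective rank then enters through a dimension-free covariance inequality (Koltchinskii and Lounici, 2017).

Several of our ingredients are known. The eigenvalue count in Lemma 2 appears in noiseless PSD recovery (Wang et al., 2010, Theorem 5; see also Oymak and Hassibi, 2010). Lemma 3 is an easy case of Luo et al. (2021, Theorem 5). The observation behind Section 4.2, that sampling error inside the signal subspace does not move that subspace, is used by Nadler (2008) and by Vaswani and Narayanamurthy (2017).

Our **contribution** is a proof in which the penalty has to dominate only the noise. The sampling error of the signal is measured in Frobenius norm, where the effective rank appears by its definition. Section 2 treats the filter before it is squared. Section 3 replaces the oracle inequality by an eigenvalue count. Section 4 states the main theorem, and Section 5 shows why its confidence level must differ from the printed one. The proof of the main theorem, with all three lemmas, is Part A of the supplementary material below.

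## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Let $d\ge2$ and fix an exponent $\gamma>0$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\gamma$ and on the parameters $c_0,\ell,K$ below.

For $\mathbf U,\widehat{\mathbf U}\in\mathbb R^{d\times r}$ with orthonormal columns, put

$$\mathrm{err}:=\|\widehat{\mathbf U}\widehat{\mathbf U}^T-\mathbf U\mathbf U^T\|_F,\qquad \mathbf\Pi:=\mathbf I_d-\widehat{\mathbf U}\widehat{\mathbf U}^T.$$

Let $b_j\in[0,1]$ be the singular values of $\mathbf U^T\widehat{\mathbf U}$. With $\mathbf Q$ ranging over orthogonal $r\times r$ matrices,

$$\min_{\mathbf Q}\|\widehat{\mathbf U}-\mathbf U\mathbf Q\|_F^2=2\sum_j(1-b_j)\le2\sum_j(1-b_j^2)=\mathrm{err}^2=2\|\mathbf\Pi\mathbf U\|_F^2\le2r. \tag{2.1}$$

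### 2.2 Matrix Perturbation Model

**Assumption 1.** $\mathbf L_0=\mathbf U\,\mathrm{diag}(\lambda_1,\dots,\lambda_r)\mathbf U^T$, where $\mathbf U^T\mathbf U=\mathbf I_r$ and $\lambda_1\ge\dots\ge\lambda_r>0$.

**Assumption 2** (Random graph). The entries of $\mathbf L_0$ lie in $[0,1]$ and are at most $s/d$, where $s\ge c_0\log d$ and $c_0>0$. The matrix $\mathbf A$ is symmetric with zero diagonal, and the $\mathbf A_{ij}$, $i<j$, are independent Bernoulli variables with means $(\mathbf L_0)_{ij}$.

We use two published facts from probability.

**Proposition 2.1** (Lei and Rinaldo, 2015, Theorem 5.2). *Under Assumption 2, $\|\mathbf A-\mathbb E\mathbf A\|_{op}\lesssim\sqrt s$ with probability at least $1-d^{-\gamma}$.*

The same bound follows for $\mathbf S_0$, because $\|\mathrm{diag}(\mathbf L_0)\|_{op}\le1\wedge s\le\sqrt s$.

**Proposition 2.2** (Vershynin, 2018, Theorem 4.6.1). *Let $\mathbf\Gamma\in\mathbb R^{k\times n}$ have independent $\mathcal N(0,1/n)$ entries. For $t>0$, put $\tau=\sqrt{(k+t)/n}$. With probability at least $1-e^{-t}$, we have $\|\mathbf\Gamma\mathbf\Gamma^T-\mathbf I_k\|_{op}\le C(\tau+\tau^2)$, where $C$ is absolute.*

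Proposition 2.2 is the textbook net bound. Proposition 2.1 is also an external input in ZLZ. For completeness, Part C derives it from Proposition 2.2.

### 2.3 Polynomials with Decaying Coefficients

Throughout, $f(x)=\sum_{i=0}^{\ell}a_ix^i$ and $\mu_j:=f(\lambda_j)-a_0$ satisfy

$$|a_0|\le\sigma,\qquad 0\le a_i\le K\lambda_1^{1-i}\quad(i\ge1),\qquad \mu_r\ge\lambda_r/K. \tag{2.2}$$

The first two conditions define the class $\mathcal F(\ell,\sigma,\lambda_1)$ of ZLZ. The third is implicit in their Remark 2, and holds if $a_1\ge1/K$. Without it, $f=0$ would be allowed. Since $(f(x)-a_0)/x$ is nondecreasing for $x>0$, we have $\mu_j\asymp\lambda_j$ for every $j$. Define

$$\mathbf D:=\mathrm{diag}(\mu_1,\dots,\mu_r),\qquad\mathbf L_1:=f(\mathbf L_0)-a_0\mathbf I_d=\mathbf U\mathbf D\mathbf U^T,\qquad\mathbf L_2:=\mathbf L_1^2.$$

The effective rank of $\mathbf L_2$ is $\bar r:=\mathrm{tr}(\mathbf L_2)/\|\mathbf L_2\|_{op}=\|\mathbf D\|_F^2/\mu_1^2$, so

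$$(\mu_r/\mu_1)^2\,r\le\bar r\le r. \tag{2.3}$$

Put $\mathbf G:=n^{-1/2}(\mathbf x_1,\dots,\mathbf x_n)$ and $\mathbf Y:=n^{-1/2}(\mathbf y_1,\dots,\mathbf y_n)$. The noise level and the rate of ZLZ are

$$\eta:=(\sigma+\sqrt s)\Big(1\vee\sqrt{\frac dn}\Big),\qquad\rho_t:=\max\Big\{\lambda_1^2\sqrt{\frac{\bar r+t}{n}},\ \lambda_1\eta\Big\}\quad(t\ge0).$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $\eta\le\lambda_1$. With probability at least $1-d^{-\gamma}$, the matrix $\mathbf N:=\mathbf Y-\mathbf L_1\mathbf G$ satisfies $\|\mathbf N\|_{op}\lesssim\eta$.*

## 3 Low Rank Retrieval via Nuclear Norm Penalization

Let $\widehat{\mathbf\Sigma}:=\mathbf Y\mathbf Y^T$ be the sample covariance, and let $\mathbb D$ be a closed set of PSD matrices containing $\mathbf L_2$. The estimator is

$$\widehat{\mathbf L}\in\arg\min_{\mathbf L\in\mathbb D}\ \|\widehat{\mathbf\Sigma}-\mathbf L\|_F^2+\varepsilon\|\mathbf L\|_*. \tag{3.1}$$

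The next lemma is deterministic. It splits the error in two and compares only one part with $\varepsilon$.

**Lemma 2.** *If $\widehat{\mathbf\Sigma}=\mathbf L_2+\mathbf F+\mathbf R$ with $\mathbf F,\mathbf R$ symmetric and $2\|\mathbf R\|_{op}\le\varepsilon$, then*

$$\|\widehat{\mathbf L}-\mathbf L_2\|_F\le2\|\mathbf F\|_F+2\varepsilon\sqrt r.$$

**Remark 1.** We take $\mathbf F$ to be the sampling error of the signal. The standard route bounds $\|\mathbf F\|_{op}$ by a multiple of $\lambda_1^2\sqrt{\bar r/n}$, which is the delicate step, and then multiplies by $\sqrt r$. We obtain the same product as $\lambda_1^2\sqrt{\bar r}\cdot\sqrt{r/n}$. The first factor comes from the definition of $\bar r$, and the second from Proposition 2.2.

## 4 Principal Subspace Estimation of Random Graph

### 4.1 Bounds on Principal Subspace

Because the signal has rank exactly $r$, the triangle inequality is enough to pass from matrices to subspaces.

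**Lemma 3.** *Let $\mathbf B,\widehat{\mathbf B}\in\mathbb R^{d\times m}$, where $\mathbf B$ has the same column space as $\mathbf U$. Let $\widehat{\mathbf U}$ consist of $r$ leading left singular vectors of $\widehat{\mathbf B}$. In both the operator and the Frobenius norm,*

$$\sigma_r(\mathbf B)\,\|\mathbf\Pi\mathbf U\|\le2\|\widehat{\mathbf B}-\mathbf B\|.$$

**Theorem 4.1** (Main theorem). *Suppose that Assumptions 1 and 2 and (2.2) hold. There are constants $C_1,C_2$ with the following property. Let $\widehat{\mathbf L}$ solve (3.1) with $\varepsilon\ge C_1\lambda_1\eta$, and let $\widehat{\mathbf U}$ consist of any $r$ leading eigenvectors of $\widehat{\mathbf L}$. For every $t>0$, with probability at least $1-e^{-t}-d^{-\gamma}$,*

$$\min_{\mathbf Q}\|\widehat{\mathbf U}-\mathbf U\mathbf Q\|_F\le\|\widehat{\mathbf U}\widehat{\mathbf U}^T-\mathbf U\mathbf U^T\|_F\le C_2\frac{\sqrt r\,(\varepsilon\vee\rho_t)}{\lambda_r^2\vee\lambda_r\sigma}. \tag{4.1}$$

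The tuning of ZLZ is $\varepsilon=C\rho_0$ for a large constant $C$. With it, (4.1) gives the bound (4.4) of their article, without its second tail parameter. For constant $t$ it gives the bound of their Theorem 4.1,

$$\min_{\mathbf Q}\|\widehat{\mathbf U}-\mathbf U\mathbf Q\|_F\le\frac{C^*\sqrt r}{\lambda_r^2\vee\lambda_r\sigma}\max\Big\{\lambda_1^2\sqrt{\frac{\bar r}{n}},\ \lambda_1(\sigma+\sqrt s)\Big(1\vee\sqrt{\frac dn}\Big)\Big\}, \tag{4.2}$$

where $C^*$ also depends on $C$ and $t$. There is no restriction on $n$, $r$ or $\lambda_1/\lambda_r$.

**Remark 2.** Three readings of the original statement are forced.

- It says "any" orthogonal $\mathbf Q$ where "some" is meant, since one of $\pm\mathbf Q$ always gives a distance of at least $\sqrt{2r}$.
- The penalty must be of the order of its threshold, since on the PSD cone a very large $\varepsilon$ gives $\widehat{\mathbf L}=0$.
- The target $\mathbf L_2$ must be feasible, since otherwise $\mathbb D$ could be a single unrelated matrix.

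ZLZ state (4.2) with probability $1-d^{-1}$. Corollary 4.3 and Section 5 deal with that confidence level.

### 4.2 Application to the Singular Vectors of the Data

Let $\mathbb D$ be the whole PSD cone. Completing the square in (3.1) shows that $\widehat{\mathbf L}$ is the positive part of $\widehat{\mathbf\Sigma}-\frac\varepsilon2\mathbf I_d$. As in Remark 5 and Algorithm 1 of ZLZ, we then take $\widehat{\mathbf U}$ to be $r$ leading left singular vectors of $\mathbf Y$, whatever the value of $\varepsilon$. Lemmas 1 and 3 now suffice, and they remove both the effective rank term and a factor $\lambda_1/\lambda_r$.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 and (2.2) hold, and take this $\widehat{\mathbf U}$. There is an absolute constant $c>0$ such that, with probability at least $1-e^{-cn}-d^{-\gamma}$, the bound (4.2) holds and, if $r\le cn$,*

$$\mathrm{err}\lesssim\sqrt r\,\eta/\lambda_r. \tag{4.3}$$

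**Corollary 4.3.** *In Theorem 4.1, take $\varepsilon=C\rho_0$ with $C$ a sufficiently large constant. Then (4.2) holds with probability at least $1-d^{-1}$ in each of the following cases:*

*(a) $\lambda_1^2\log d\le s(d\vee n)$, which is true whenever $s\le(d\vee n)/\log d$;*

*(b) $\mathbb D$ is the PSD cone, $\widehat{\mathbf U}$ is as in Theorem 4.2, and $n\ge(2/c)\log d$.*

## 5 Limits on the Confidence Level

Corollary 4.3 leaves out only very dense graphs, and only when $n$ is at most logarithmic in $d$ or $\mathbb D$ is smaller than the cone. In both situations the printed probability $1-d^{-1}$ can fail.

**Proposition 5.1.** *Fix any $C,C^*>0$ and take $\varepsilon=C\rho_0$. In each setting below there are models with $d\to\infty$, $r=\ell=K=1$ and $(\sigma+\sqrt s)/\lambda_1\to0$ in which (4.2) fails with probability bounded away from zero:*

*(a) $\mathbb D$ is the PSD cone and $n$ is a large constant;*

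*(b) $n=d$ and $\mathbb D$ is a closed convex set of PSD matrices containing $\mathbf L_2$.*

**Remark 3.** Theorem 4.2 of ZLZ omits the failure probability of the graph, which is our term $d^{-\gamma}$. Some such term is necessary. Take $\mathbf L_0=\frac12\mathbf 1\mathbf 1^T$, $f(x)=x$, the PSD cone, and a large even $d$. With a positive probability that does not depend on $n$, the graph is a clique on half the nodes and the rest are isolated. Then $\mathrm{err}\ge1$ however large $n$ is.

## 6 Conclusion

The subspace bound of ZLZ follows from a telescoping sum, an eigenvalue count and the triangle inequality, together with standard norm bounds for the graph and for a Gaussian matrix. The main saving comes from measuring the sampling error of the signal in Frobenius norm. The rate holds in all regimes, and the printed confidence level holds in the cases of Corollary 4.3 but not in general.

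## Supplementary Material

### A Proof of the Main Theorem

**Proof of Lemma 1.** Apply Proposition 2.1 with exponent $\gamma+1$, and Proposition 2.2 with $k=d$ and $t=(\gamma+1)\log d$. Outside an event of probability $2d^{-\gamma-1}\le d^{-\gamma}$, we have $\|\mathbf S_0\|_{op}\lesssim\sqrt s$ and $\|\mathbf G\|_{op}\lesssim1\vee\sqrt{d/n}$. Since $\sqrt s\le\eta\le\lambda_1$, also $\|\mathbf A\|_{op}\lesssim\lambda_1$. Telescoping $\mathbf A^i-\mathbf L_0^i$ gives

$$\mathbf N=\Big(a_0\mathbf I_d+\sum_{i=1}^{\ell}\sum_{j=0}^{i-1}a_i\,\mathbf A^j\mathbf S_0\mathbf L_0^{i-1-j}\Big)\mathbf G.$$

By (2.2), $|a_0|\le\sigma$ and each term of the double sum has operator norm $\lesssim\sqrt s$. ∎

**Proof of Lemma 2.** Put $\mathbf\Delta=\mathbf L_2-\widehat{\mathbf L}$. The nuclear norm of a PSD matrix is its trace, so comparing the objective (3.1) at $\widehat{\mathbf L}$ and at $\mathbf L_2$ gives

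$$\|\mathbf\Delta\|_F^2\le-2\langle\mathbf F,\mathbf\Delta\rangle+\langle\varepsilon\mathbf I_d-2\mathbf R,\mathbf\Delta\rangle.$$

The first term is at most $2\|\mathbf F\|_F\|\mathbf\Delta\|_F$. Since $\mathbf\Delta\preceq\mathbf L_2$, the matrix $\mathbf\Delta$ has at most $r$ positive eigenvalues, and their sum is at most $\sqrt r\|\mathbf\Delta\|_F$. Also $0\preceq\varepsilon\mathbf I_d-2\mathbf R\preceq2\varepsilon\mathbf I_d$. Computed in an eigenbasis of $\mathbf\Delta$, the second term is therefore at most $2\varepsilon\sqrt r\|\mathbf\Delta\|_F$. ∎

**Proof of Lemma 3.** We have $\mathbf U=\mathbf B\mathbf B^+\mathbf U$, where the pseudoinverse $\mathbf B^+$ has operator norm $1/\sigma_r(\mathbf B)$. Hence

$$\sigma_r(\mathbf B)\|\mathbf\Pi\mathbf U\|\le\|\mathbf\Pi\mathbf B\|\le\|\mathbf\Pi\widehat{\mathbf B}\|+\|\widehat{\mathbf B}-\mathbf B\|\le2\|\widehat{\mathbf B}-\mathbf B\|.$$

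The last step holds because $\mathbf B$ has rank $r$ and the truncated SVD $\widehat{\mathbf B}-\mathbf\Pi\widehat{\mathbf B}$ is a best approximation of $\widehat{\mathbf B}$ of rank at most $r$ (Eckart–Young). ∎

**Proof of Theorem 4.1.** By (2.1), the first inequality always holds, and the second is trivial unless $\rho_t<\lambda_r^2\vee\lambda_r\sigma$. Assume this. Since $\rho_t\ge\lambda_1\eta\ge\lambda_r\sigma$, the maximum equals $\lambda_r^2$. Thus $\eta\le\lambda_1$ and, by (2.3),

$$\tau:=\sqrt{\frac{r+t}{n}}\lesssim\frac{\lambda_1}{\lambda_r}\sqrt{\frac{\bar r+t}{n}}\le\frac{\rho_t}{\lambda_r^2}<1.$$

The $r\times n$ matrix $\mathbf U^T\mathbf G$ has independent $\mathcal N(0,1/n)$ entries. Put $\mathbf H=\mathbf U^T\mathbf G\mathbf G^T\mathbf U-\mathbf I_r$. By Proposition 2.2 and Lemma 1, with probability at least $1-e^{-t}-d^{-\gamma}$,

$$\|\mathbf H\|_{op}\lesssim\tau\qquad\text{and}\qquad\|\mathbf N\|_{op}\lesssim\eta.$$

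Work on this event. Since $\mathbf Y=\mathbf L_1\mathbf G+\mathbf N$, we have $\widehat{\mathbf\Sigma}=\mathbf L_2+\mathbf F+\mathbf R$ with

$$\mathbf F=\mathbf U\mathbf D\mathbf H\mathbf D\mathbf U^T,\qquad\mathbf R=\mathbf L_1\mathbf G\mathbf N^T+\mathbf N\mathbf G^T\mathbf L_1+\mathbf N\mathbf N^T.$$

As $\|\mathbf L_1\mathbf G\|_{op}^2\le\mu_1^2(1+\|\mathbf H\|_{op})\lesssim\lambda_1^2$, we get $\|\mathbf R\|_{op}\lesssim\lambda_1\eta+\eta^2\le2\lambda_1\eta$. So $2\|\mathbf R\|_{op}\le\varepsilon$ if $C_1$ is large enough. Next, $\bar r\le r$ gives $\bar r(r+t)\le r(\bar r+t)$, and therefore

$$\|\mathbf F\|_F\le\|\mathbf D\|_F\|\mathbf H\|_{op}\|\mathbf D\|_{op}\lesssim\lambda_1^2\sqrt{\frac{\bar r(r+t)}{n}}\le\sqrt r\,\rho_t.$$

Lemma 2 yields $\|\widehat{\mathbf L}-\mathbf L_2\|_F\lesssim\sqrt r(\varepsilon\vee\rho_t)$. Apply Lemma 3 in Frobenius norm with $\mathbf B=\mathbf L_2$ and $\widehat{\mathbf B}=\widehat{\mathbf L}$. Since $\sigma_r(\mathbf L_2)=\mu_r^2\gtrsim\lambda_r^2$, (2.1) gives (4.1). ∎

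### B Proofs of the Remaining Statements

**Proof of Theorem 4.2.** Suppose that $r\le cn$. For (4.3) we may assume $\eta\le\lambda_1$, by (2.1). If $c$ is small, Proposition 2.2 with $t=cn$ gives $\|\mathbf H\|_{op}\le3/4$ with probability at least $1-e^{-cn}$. Then $\mathbf L_1\mathbf G$ has the column space of $\mathbf U$, and $\sigma_r(\mathbf L_1\mathbf G)\ge\mu_r/2$. On the event of Lemma 1, Lemma 3 with $\mathbf B=\mathbf L_1\mathbf G$ and $\widehat{\mathbf B}=\mathbf Y$ gives

$$\mathrm{err}\le\sqrt{2r}\,\|\mathbf\Pi\mathbf U\|_{op}\lesssim\sqrt r\,\eta/\lambda_r.$$

Now consider (4.2). It is trivial if $\sigma\ge\lambda_r$, because $\rho_0\ge\lambda_r\sigma$. Let $\sigma<\lambda_r$. If $r>cn$ it is again trivial, because (2.3) gives $\rho_0/\lambda_r^2\gtrsim\sqrt{r/n}\gtrsim1$. Otherwise it follows from (4.3) and $\eta/\lambda_r\le\rho_0/\lambda_r^2$. ∎

**Proof of Corollary 4.3.** Take $\gamma=2$ and note that $2d^{-2}\le d^{-1}$. In case (a), use Theorem 4.1 with $t=2\log d$. The hypothesis gives $\lambda_1^2\sqrt{t/n}\le\sqrt2\,\lambda_1\eta$, so $\rho_t\lesssim\rho_0$. The stated sufficient condition follows from $\lambda_1\le\mathrm{tr}(\mathbf L_0)\le s$. In case (b), use Theorem 4.2. ∎

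**Proof of Proposition 5.1.** Both examples use the complete graph. Thus $\mathbf u=\mathbf 1/\sqrt d$, $\mathbf L_0=d\,\mathbf u\mathbf u^T$, $\mathbf A=\mathbf L_0-\mathbf I_d$ and $\lambda_1=s=d$. Let $\phi$ be the angle between the lines spanned by $\widehat{\mathbf u}$ and $\mathbf u$. The left side of (4.2) is at least $\sin\phi$.

(a) Take $\sigma=1+\sqrt d$ and $f(x)=x+\sigma$. Fix $n$ and let $d\to\infty$. Then $\rho_0\le3d^2/\sqrt n$, and the right side of (4.2) is at most $3C^*/\sqrt n$. Put $\mathbf g=\sqrt n\,\mathbf G^T\mathbf u\sim\mathcal N(0,\mathbf I_n)$ and $\mathbf Z=\sqrt n(\mathbf I_d-\mathbf u\mathbf u^T)\mathbf G$. Then

$$\sqrt n\,\mathbf Y=(d+\sqrt d)\,\mathbf u\mathbf g^T+\sqrt d\,\mathbf Z,$$

and $\mathbf Z^T\mathbf Z/d\to\mathbf I_n$ in probability. Hence $n\mathbf Y^T\mathbf Y/d^2=\mathbf g\mathbf g^T+\mathbf I_n+o_P(1)$. Let $\xi=1+\|\mathbf g\|^2$ and let $\mathbf v$ be a leading right singular vector of $\mathbf Y$. We obtain

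$$\frac{\sigma_1(\widehat{\mathbf\Sigma})}{d^2}=\frac\xi n+o_P(1),\qquad\sin^2\phi=\frac{d\,\|\mathbf Z\mathbf v\|^2}{n\,\sigma_1(\widehat{\mathbf\Sigma})}=\frac1\xi+o_P(1).$$

The event $n^{3/4}<\xi<2n^{3/4}$ has a positive probability that does not depend on $d$. If $n$ is large, then on this event, apart from probability $o(1)$, we have $\sigma_1(\widehat{\mathbf\Sigma})>\varepsilon/2$, so that $\widehat{\mathbf L}\ne0$, and $\sin\phi>n^{-3/8}/2>3C^*/\sqrt n$.

(b) Take $n=d$, $\sigma=1$ and $f(x)=x+1$. Then $\rho_0\le2d^{3/2}$, and the right side of (4.2) is at most $2C^*/\sqrt d$. Also $\widehat{\mathbf\Sigma}=w\,d^2\mathbf u\mathbf u^T$ with $w\sim\chi_d^2/d$. Choose a unit vector $\mathbf v$ with $(\mathbf u^T\mathbf v)^2=1/2$, and let

$$\mathbb D=\{d^2(\mathbf u\mathbf u^T+\theta\,\mathbf v\mathbf v^T):\theta\ge0\}.$$

Up to an additive constant, the objective divided by $d^4$ is $\theta^2-(w-1-\varepsilon/d^2)\theta$. Its minimizer is $\theta=\frac12(w-1-\varepsilon/d^2)_+$, and diagonalizing a $2\times2$ matrix gives $\tan2\phi=\theta$. Now $\varepsilon/d^2\le2C/\sqrt d$, while $\sqrt d(w-1)$ converges in law to $\mathcal N(0,2)$. So $\sqrt d\sin\phi>2C^*$ with probability bounded away from zero. ∎

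### C The Norm of the Graph Noise

This part reproves the cited Proposition 2.1. The argument is the moment comparison of Bandeira and van Handel (2016, Proposition 2.1); see Latała et al. (2018) for sparse entries.

Let $k=\lceil\log d\rceil$ and $\mathbf Z=\mathbf A-\mathbf A'$, where $\mathbf A'$ is an independent copy of $\mathbf A$. The entries of $\mathbf Z$ are symmetrically distributed on $\{0,\pm1\}$ and are nonzero with probability at most $p=1\wedge(2s/d)$.

Expand $\mathbb E\,\mathrm{tr}\,\mathbf Z^{2k}$ over closed walks of length $2k$. Only loopless walks that use every edge an even number of times contribute. Such a walk on $v$ vertices has between $v-1$ and $k$ distinct edges, so $v\le k+1$ and it contributes at most $p^{v-1}$. Let $T_v$ count these walks up to relabeling of vertices. By Jensen's inequality,

$$\mathbb E\|\mathbf A-\mathbb E\mathbf A\|_{op}^{2k}\le\mathbb E\,\mathrm{tr}\,\mathbf Z^{2k}\le d\sum_vT_v(2s)^{v-1}.$$

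Let $m=\lceil2s\rceil+k\lesssim s$, and let $\mathbf W$ be an $m\times m$ standard Gaussian matrix plus its transpose. In $\mathbb E\,\mathrm{tr}\,\mathbf W^{2k}$ every walk contributes a nonnegative amount, and each walk of the above kind contributes at least $1$. Each class counted by $T_v$ has $m(m-1)\cdots(m-v+1)\ge m(2s)^{v-1}$ labelings. Hence

$$\sum_vT_v(2s)^{v-1}\le m^{-1}\mathbb E\,\mathrm{tr}\,\mathbf W^{2k}\le\mathbb E\|\mathbf W\|_{op}^{2k}\le(C'm)^k$$

for an absolute constant $C'$. The last step integrates the tail bound $\mathbb P\big(\|\mathbf W\|_{op}^2>C''(m+t)\big)\le e^{-t}$ from Proposition 2.2 and uses $k\le m$. By Markov's inequality, $\|\mathbf A-\mathbb E\mathbf A\|_{op}^2>e^{\gamma+1}C'm$ has probability at most $d\,e^{-(\gamma+1)k}\le d^{-\gamma}$. ∎
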